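# Ranking with Few Outputs: The Price of Pairwise Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**—A ranking that minimizes the expected Kendall distance depends only on pairwise preference probabilities, so nothing seems to be lost when training rankings are split into pairs. We show that something is lost as soon as the size of the model matters. For $m$ labels, we determine how many real outputs a convex learning method needs in order to come within $\varepsilon$ of the minimal risk on every distribution. If the training loss is a sum over pairwise preferences, this number is $\Theta(\min\{m/\varepsilon^2,m^2\})$, however the outputs are shared among the pairs. If the loss may depend on the whole ranking, it is $\min\{m/\varepsilon,m^2\}$ up to a factor $O(\log^2(1/\varepsilon))$. The better method uses a statistic that is invariant under reversal of the ranking to decide which combinations of pairwise preferences have to be learned. It extends to rankings with ties.

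## I. INTRODUCTION

A news service wants to arrange a thousand topics in the order of interest of each reader. It could learn one score per topic and sort the scores. It could also learn, for each of the 499,500 pairs of topics, the probability that the reader prefers the first to the second. The first model is small, and the second contains all the information needed to minimize the expected number of misordered pairs. The service would like to know the best model of any size in between.

The second strategy is *ranking by pairwise comparison* (RPC). Hüllermeier and Fürnkranz [10] showed that RPC with weighted voting minimizes the risk for Spearman's rank correlation. They left open how this approach compares with learning one joint model. Their proof shows that $m$ numbers, the expected positions of the labels, suffice for Spearman's measure. For Kendall's distance, the pairwise probabilities still determine a risk minimizer [11], but the expected positions do not.

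We make the comparison for Kendall's distance, measuring a model by its number of outputs. Let $d(m,\varepsilon)$ be the least number of outputs with which a convex training loss can guarantee excess risk at most $\varepsilon$. Let $d_{\rm pair}(m,\varepsilon)$ be the same quantity for losses that are sums over pairwise preferences. Our main result is that, with absolute positive constants and for all $m\ge m_0$ and $0<\varepsilon\le\varepsilon_0$,

$$c\min\Big\{\frac m\varepsilon,m^2\Big\}\le d(m,\varepsilon)\le C\min\Big\{\frac m\varepsilon\log^2\frac1\varepsilon,\ m^2\Big\},\tag{1}$$

$$c\min\Big\{\frac m{\varepsilon^2},m^2\Big\}\le d_{\rm pair}(m,\varepsilon)\le C\min\Big\{\frac m{\varepsilon^2},m^2\Big\}.\tag{2}$$

Thus pairwise decomposition is suboptimal even for a distance that counts pairs. At $\varepsilon=m^{-1/2}$, every pairwise method needs $\Omega(m^2)$ outputs, whereas $O(m^{3/2}\log^2m)$ suffice in general. The upper bound in (2) is a standard sampling argument. To our knowledge, the other three bounds are new.

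Section II collects facts about preference matrices. Section III defines the problem and reviews earlier results. Section IV constructs the method behind (1), and Section V proves the two lower bounds. Section VI treats ties.

## II. RANKINGS AND PREFERENCE MATRICES

For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm, $\|\cdot\|$ is the operator norm, and $s_1\ge s_2\ge\dots$ are the singular values. We write $\preceq$ for the positive semidefinite order. Vectors carry the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences.

A ranking is a permutation $\tau\in\mathcal S_m$, where $\tau(i)$ is the position of label $i$. Its *preference matrix* is

$$X_\tau(i,j)=\frac{\operatorname{sgn}(\tau(j)-\tau(i))}{\sqrt{m(m-1)}}.$$

This matrix is skew-symmetric, and $\|X_\tau\|_F=1$. The normalized Kendall distance, i.e., the fraction of pairs on which $\sigma$ and $\tau$ disagree, is $D(\sigma,\tau)=(1-\langle X_\sigma,X_\tau\rangle)/2$.

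For a distribution $p$ on $\mathcal S_m$, let $P_p=\mathbb E_pX_\tau$. These matrices form the polytope $\mathcal P=\operatorname{conv}\{X_\tau\}$. Reversing a ranking negates its matrix, so $\mathcal P=-\mathcal P$, and the uniform distribution $\nu$ has $P_\nu=0$. Put

$$h(A)=\max_\sigma\langle A,X_\sigma\rangle=\max_{P\in\mathcal P}\langle A,P\rangle .$$

The *regret* of a prediction $\sigma$ is

$$\operatorname{reg}_p(\sigma)=\mathbb E_pD(\sigma,\tau)-\min_{\sigma'}\mathbb E_pD(\sigma',\tau)=\tfrac12\big(h(P_p)-\langle P_p,X_\sigma\rangle\big).\tag{3}$$

**Lemma 1:** For all $\tau$ and $j$, $s_j(X_\tau)\le 2/j$.

*Proof:* We may take $\tau$ to be the identity. The matrix $(\operatorname{sgn}(j-i))$ equals $\sum_{a=1}^{m-1}U^a$, where $U$ is the cyclic shift with a negated wrap-around entry. Its eigenvalues are $(1+\omega)/(1-\omega)$ for the solutions of $\omega^m=-1$. Their absolute values are $|\cot((2l-1)\pi/(2m))|$, $l=1,\dots,m$. The $j$-th largest is at most $4m/(\pi j)$, and $\sqrt{m(m-1)}\ge m/\sqrt2$. $\square$

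The lower bounds require a supply of points of $\mathcal P$. Let $n=\lfloor m/2\rfloor$. Given an $n\times l$ matrix $B$ with $l\le n$, repeat each column $\lfloor n/l\rfloor$ times and append zero columns to obtain an $n\times n$ matrix $\tilde B$. Define

$$B^\sharp=\frac1{\sqrt{m(m-1)}}\begin{pmatrix}0&\tilde B\\-\tilde B^\top&0\end{pmatrix},$$

with an additional zero row and column if $m$ is odd. For $n\times l$ matrices,

$$\langle A^\sharp,B^\sharp\rangle=\alpha_l\langle A,B\rangle,\qquad \alpha_l=\frac{2\lfloor n/l\rfloor}{m(m-1)}\ge\frac1{6nl}.\tag{4}$$

**Lemma 2:**

(a) If $x\in[-1,1]^n$ and $y\in[-1,1]^l$, then $(xy^\top)^\sharp\in2\mathcal P$.

(b) If every row of $B$ has norm at most 1, then $B^\sharp\in3\mathcal P$.

*Proof:* (a) It suffices to treat $l=n$ and, by convexity, sign vectors. Split the first $n$ labels into $I_+,I_-$ according to $x$, and the next $n$ into $J_+,J_-$ according to $y$. Choose one of the four cyclic rotations of $(I_+,J_+,I_-,J_-)$ uniformly, and order each group uniformly at random. A remaining label is placed first or last with equal probability. Each group precedes its cyclic successor with probability $3/4$, and all other comparisons are balanced. The expected preference matrix is $\frac12(xy^\top)^\sharp$.

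(b) Khintchine's inequality states that $\mathbb E|\langle a,y\rangle|\ge\|a\|/\sqrt2$ for uniform signs $y$ [22]. Hence every matrix $A$, with rows $A_i$, satisfies

$$\max_{x,y\text{ signs}}x^\top Ay\ge\frac1{\sqrt2}\sum_i\|A_i\|\ge\frac{\langle A,B\rangle}{\sqrt2}.$$

By separation, $B/\sqrt2$ is a convex combination of matrices $xy^\top$. Now use (a) and $2\sqrt2<3$. $\square$

## III. LEARNING WITH CONVEX LOSSES

### A. The Number of Outputs

A *convex surrogate of dimension $d$* consists of

- a nonempty convex set $\mathcal Z\subseteq\mathbb R^d$ of outputs,
- a training loss $\Lambda:\mathcal Z\times\mathcal S_m\to[0,\infty)$ that is convex in its first argument, and
- an arbitrary ranking procedure $\psi:\mathcal Z\to\mathcal S_m$.

The learner fits a function from instances to $\mathcal Z$ by minimizing the training loss, and predicts by applying $\psi$. As in [10], we consider the idealized situation in which this fit can be made arbitrarily good. It then suffices to study one instance, whose ranking has an arbitrary conditional distribution $p$. Write

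$$\Lambda_p(z)=\mathbb E_p\Lambda(z,\tau),\qquad \Delta_p(z)=\Lambda_p(z)-\inf_{\mathcal Z}\Lambda_p .$$

The surrogate is *$\varepsilon$-calibrated* if, for every $p$ and every sequence $(z_t)$,

$$\Delta_p(z_t)\to0\quad\Longrightarrow\quad\limsup_t\operatorname{reg}_p(\psi(z_t))\le\varepsilon .$$

It is *pairwise* if there are real functions $\Lambda_0,\Lambda_{ij}$ with

$$\Lambda(z,\tau)=\Lambda_0(z)+\sum_{\tau(i)<\tau(j)}\Lambda_{ij}(z).\tag{5}$$

Each term in (5) may depend on all the outputs. This class contains RPC with convex base losses on any set of pairs. It also contains constraint classification [9] with a convex penalty per constraint, and the Bradley–Terry likelihood.

We let $d(m,\varepsilon)$ be the least dimension of an $\varepsilon$-calibrated convex surrogate, and $d_{\rm pair}(m,\varepsilon)$ the least dimension of a pairwise one.

### B. Known Approaches

Earlier work mostly concerns $\varepsilon=0$. Convex losses with one score per label are not calibrated for pairwise disagreement [2], [6]. Ramaswamy and Agarwal [20] introduced the convex calibration dimension and showed that it is quadratic in $m$ when the feedback consists of preference graphs. Least squares regression on all pairs is calibrated for Kendall's distance [11], [14].

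Relaxed forms of calibration are studied in [17], [19]. For the Jaccard loss on $s$ labels, Zhang [24] obtains regret $\varepsilon$ in dimension $O(s/\varepsilon^2)$ and asks for matching lower bounds. For rankings, the same dependence on $\varepsilon$ follows from the linear VC dimension of linear orders (cf. [18]).

**Proposition 3:** $d_{\rm pair}(m,\varepsilon)\le\min\{Cm/\varepsilon^2,\binom m2\}$.

*Proof:* On $s\ge m$ pairs, rankings induce at most $(es/m)^m$ sign patterns, since these are sign patterns of linear forms on $\mathbb R^m$. The disagreement sets of two rankings therefore form a set system of VC dimension $O(m)$. A system of VC dimension $v$ admits a multiset of $O(v/\varepsilon^2)$ points that represents the relative size of each of its sets to within $\varepsilon/2$ [23].

Learn the preference probabilities of the pairs in this multiset by least squares, and predict the ranking with the smallest estimated disagreement on them. In the limit, all risks are estimated to within $\varepsilon/2$. Using all pairs gives the second bound. $\square$

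## IV. LEARNING FROM WHOLE RANKINGS

Fix an integer $1\le k\le m$. Our method has two groups of $O(mk)$ outputs. The first locates a subspace of dimension $O(k)$ outside of which $P_p$ is small. The second learns the action of $P_p$ on that subspace.

### A. Locating the Relevant Directions

Let $K=4000$, $r=Kk$ and $N=Kk\lceil m/k\rceil$, so that $Km\le N\le2Km$. We divide $\mathbb R^N$ into $N/k$ blocks of $k$ coordinates.

**Lemma 4:** There is an $N\times m$ matrix $G$ with $\|G\|\le3\sqrt N$ such that

$$\|AGW\|_F\ge\tfrac14\sqrt{Nr}$$

for every block-diagonal orthogonal projection $A$ of rank at least $N/2$ and every $m\times r$ matrix $W$ with orthonormal columns.

*Proof:* Give $G$ independent standard normal entries. The norm bound fails with probability at most $e^{-N/2}$. If $r>m$, nothing else is required.

Otherwise, fix $A$ and $W$. The function $G\mapsto\|AGW\|_F$ is 1-Lipschitz, so its variance is at most 1. Its second moment is at least $Nr/2$, so its mean is at least $0.6\sqrt{Nr}$. By Gaussian concentration, it is below $\frac12\sqrt{Nr}$ with probability at most $e^{-Nr/200}$.

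The admissible $A$ and $W$ lie in operator norm unit balls of dimensions at most $Nk$ and $mr$. Choose $\frac1{24}$-nets consisting of admissible matrices. The number of pairs of net points is at most

$$49^{Nk+mr}\le49^{2Nr/K}\le e^{Nr/400}.$$

So some $G$ satisfies the norm bound, and the bound $\frac12\sqrt{Nr}$ on all these pairs. Replacing $A,W$ by their net points changes $\|AGW\|_F$ by at most $\frac2{24}\|G\|\sqrt r\le\frac14\sqrt{Nr}$. $\square$

Fix such a $G$, with row blocks $G_b\in\mathbb R^{k\times m}$. For a positive semidefinite $m\times m$ matrix $S$, let

$$F(S)=(G_bSG_b^\top)_{b=1,\dots,N/k}.$$

We regard tuples of symmetric matrices as vectors, with the Frobenius norm. If $\operatorname{tr}S\le1$, then $F(S)$ belongs to the compact convex set

$$\mathcal U=\Big\{u=(M_b)_b:\ M_b\succeq0,\ \sum_b\operatorname{tr}M_b\le9N\Big\},$$

whose dimension is at most $Nk=O(mk)$.

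Put $\gamma=1/304$. Fix a smooth, compactly supported function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[0,\gamma/2]$ and 0 on $[\gamma,\infty)$. For $u\in\mathcal U$, define

$$Q(u)=\frac1N\sum_bG_b^\top(M_b+I)^{-1}G_b,\qquad T(u)=\chi(Q(u)),$$

where $\chi$ is applied to the eigenvalues. Note that $0\preceq T(u)\preceq I$.

**Lemma 5:** For every $u\in\mathcal U$, the rank of $T(u)$ is less than $r$. If $S\succeq0$ and $\|u-F(S)\|\le1$, then

$$\|(I-T(u))\,S\,(I-T(u))\|\le608/k .$$

*Proof:* Let $M$ be the block-diagonal matrix with blocks $M_b$. At least $N/2$ of its eigenvalues are at most 18. The corresponding spectral projection $A$ is block-diagonal, and $(M+I)^{-1}\succeq A/19$. By Lemma 4, every $W$ with $r$ orthonormal columns satisfies

$$\operatorname{tr}(W^\top QW)\ge\frac{\|AGW\|_F^2}{19N}\ge\gamma r .$$

Hence $Q$ has fewer than $r$ eigenvalues below $\gamma$, which proves the first claim.

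For the second, put $Y_b=G_bS^{1/2}$. The hypothesis gives $Y_bY_b^\top\preceq M_b+I$, or equivalently $Y_b^\top(M_b+I)^{-1}Y_b\preceq I$. Summing over the $N/k$ blocks yields $S^{1/2}QS^{1/2}\preceq I/k$, that is, $\|S^{1/2}Q^{1/2}\|^2\le1/k$.

Let $\xi(t)=(1-\chi(t))/\sqrt t$, with $\xi(0)=0$. Then $I-T=Q^{1/2}\xi(Q)$ and $\xi^2\le2/\gamma$. Thus $\|S^{1/2}(I-T)\|^2\le2/(\gamma k)$. $\square$

### B. The Training Loss

Lemma 5 concerns positive semidefinite matrices, whereas $P_p$ is skew-symmetric. We therefore use the matrix absolute value $|X_\tau|=(X_\tau^\top X_\tau)^{1/2}$. Put

$$H=2(1+\ln k),\qquad S_\tau=\frac1H\Big(|X_\tau|-\frac2kI\Big)_+,$$

where the subscript means that negative eigenvalues are replaced by zero. By Lemma 1, $\operatorname{tr}S_\tau\le1$. The matrix $S_\tau$ is unchanged when $\tau$ is reversed, so it says nothing about the direction of any preference.

The second group of outputs must describe a matrix of low rank whose row space varies with $u$. By [3, Theorem 2.3], there is a linear map $\Psi:\mathbb R^{m\times m}\to\mathbb R^{d'}$ with $d'\le Cmr$ such that

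$$\tfrac12\|Y\|_F\le\|\Psi Y\|\le2\|Y\|_F\qquad\text{whenever }\operatorname{rank}Y\le r.\tag{6}$$

For $r\ge m$, the identity map will do. Let $\mathcal V$ be the closed ball of radius 2 about the origin of $\mathbb R^{d'}$, and put

$$g(u,\tau)=\Psi\big(X_\tau T(u)\big)\in\mathcal V .$$

On $\mathcal Z=\mathcal U\times\mathcal V$, the training loss is

$$\Lambda((u,v),\tau)=\Gamma\,\|u-F(S_\tau)\|^2+\|v-g(u,\tau)\|^2 .\tag{7}$$

**Lemma 6:** There is an absolute constant $\Gamma\ge5$ for which (7) is jointly convex in $(u,v)$.

*Proof:* Differentiate at an interior point along a line with direction $(u',v')$. With $R=(M+I)^{-1}$, we have $\|R\|\le1$, $R'=-RM'R$ and $R''=2RM'RM'R$. Hence

$$\|Q'\|_F\le9\|u'\|,\qquad\|Q''\|_F\le18\|u'\|^2 .$$

Write $\chi(Q)=\int\hat\chi(\omega)e^{i\omega Q}d\omega$, where $\hat\chi$ is a fixed rapidly decreasing function. Duhamel's formula gives

$$\|(e^{i\omega Q})''\|_F\le|\omega|\,\|Q''\|_F+\omega^2\|Q'\|_F^2 ,$$

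so $\|T''\|_F\le C\|u'\|^2$.

As a limit of second difference quotients, $T''$ has rank at most $3r$. Split the singular value decomposition of $X_\tau T''$ into three parts of rank at most $r$, and apply (6). This gives $\|g''\|\le\beta\|u'\|^2$ for an absolute constant $\beta$. Since $\|v-g\|\le4$, the second derivative of (7) is

$$2\Gamma\|u'\|^2+2\|v'-g'\|^2-2\langle v-g,g''\rangle\ge(2\Gamma-8\beta)\|u'\|^2 .$$

Take $\Gamma=\max\{5,4\beta\}$. Convexity extends to the boundary by continuity. $\square$

The ranking procedure is as follows. Given $(u,v)$, let $T=T(u)$ and let $Y$ minimize $\|v-\Psi Y\|$ over the linear space $\{AT:A\in\mathbb R^{m\times m}\}$. Put

$$\hat P=Y-Y^\top-TY,\qquad\psi(u,v)\in\arg\max_\sigma\langle\hat P,X_\sigma\rangle .\tag{8}$$

**Theorem 7:** The convex surrogate (7), (8) has dimension $O(mk)$. For every distribution $p$ and every $z\in\mathcal Z$,

$$\operatorname{reg}_p(\psi(z))\le C\,\frac{(1+\ln k)^2}k+6\sqrt{\Delta_p(z)}.\tag{9}$$

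Consequently, the upper bound in (1) holds.

*Proof:* Write $z=(u,v)$, $\Delta=\Delta_p(z)$, $P=P_p$, $S=\mathbb E_pS_\tau$ and $T=T(u)$. Regret is at most 1, so we may assume $\Delta\le1$.

Comparing $z$ with the output $(F(S),0)$ gives $\Gamma\|u-F(S)\|^2\le\Delta+4\le5$. Thus Lemma 5 applies. Comparing $z$ with $(u,\Psi(PT))$ gives $\|v-\Psi(PT)\|^2\le\Delta$, because $\Psi(PT)=\mathbb E_pg(u,\tau)$.

The vector $\Psi Y$ is the orthogonal projection of $v$ onto a subspace containing $\Psi(PT)$. So $\|\Psi(Y-PT)\|\le\sqrt\Delta$, and (6) yields $\|Y-PT\|_F\le2\sqrt\Delta$. Define the residual $P^\circ=(I-T)P(I-T)$. Since $P$ is skew-symmetric, $P-P^\circ=PT-(PT)^\top-TPT$. Therefore

$$\|\hat P-(P-P^\circ)\|_F\le6\sqrt\Delta.\tag{10}$$

It remains to bound the residual. As $X_\tau X_\tau^\top=X_\tau^\top X_\tau$, the singular value decomposition gives

$$|a^\top X_\tau b|\le\tfrac12\big(a^\top|X_\tau|a+b^\top|X_\tau|b\big)$$

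for all vectors $a,b$. Use $|X_\tau|\preceq HS_\tau+(2/k)I$ and take expectations. With $a$ and $b$ the images of unit vectors under $I-T$, Lemma 5 shows that $\|P^\circ\|\le(608H+2)/k$. We also have $\|P^\circ\|_F\le1$. Von Neumann's trace inequality and Lemma 1 now give, for every $\sigma$,

$$|\langle P^\circ,X_\sigma\rangle|\le\|P^\circ\|\sum_{j\le k^2}\frac2j+\|P^\circ\|_F\Big(\sum_{j>k^2}\frac4{j^2}\Big)^{1/2}\le\frac{CH^2}k.\tag{11}$$

By (3) and (8), the regret is at most $\max_\sigma|\langle P-\hat P,X_\sigma\rangle|$. So (10) and (11) prove (9).

For (1), take $k=\lceil C\varepsilon^{-1}\log^2(1/\varepsilon)\rceil$ with $C$ large enough. If this exceeds $m$, use all pairs instead. $\square$

*Remark:* By Jensen's inequality, (9) also holds after averaging both regrets over instances. The proof uses only the accuracy of the two regressions, so one can also fit $u$ first and then regress on the targets $g(u,\tau)$.

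For fixed $\varepsilon$, the maximization in (8) can be carried out in polynomial time at an additional regret of $O(\varepsilon)$. Indeed, $\|\hat P\|_F\le12$, so deleting the entries of absolute value above $1/(\varepsilon m)$ changes every objective value by $O(\varepsilon)$. The skew-symmetric part of the remaining matrix rescales to a weighted tournament. It then suffices to apply the approximation scheme of [13] with relative error $\varepsilon^2$.

## V. LIMITS OF RISK MINIMIZATION

### A. Distributions with the Same Output

Both lower bounds exhibit two distributions with opposite preference matrices that lead to the same output. Since a convex loss may have many minimizers or none, we first regularize it. Part (b) below adapts the subspace argument of [20].

**Lemma 8:** For every $\varepsilon$-calibrated convex surrogate of dimension $d$, there are continuous maps $\mu_1,\mu_2,\dots$ from distributions to $\mathcal Z$ with the following properties.

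(a) Suppose that for every $t$ there are distributions $p_t,q_t\ge\nu/2$ with

$$\mu_t(p_t)=\mu_t(q_t),\qquad P_{q_t}=-P_{p_t},\qquad h(P_{p_t})\ge\theta .$$

Then $\varepsilon\ge\theta/2$.

(b) If the surrogate is pairwise, then for every $t$ there is a subspace $\mathcal N_t$ of the skew-symmetric matrices, of codimension at most $d$, such that $\mu_t(p)=\mu_t(\nu)$ whenever $P_p\in\mathcal N_t$.

*Proof:* Passing to the affine hull, we may assume that $\mathcal Z$ has nonempty interior. By convexity, each $\Lambda_p$ has the same infimum on the interior as on $\mathcal Z$. Exhaust the interior by increasing nonempty compact convex sets $\mathcal Z_t$.

Convolve the losses with a common, sufficiently narrow smooth probability density, and add a small multiple of $\|z\|^2$. This gives smooth, strictly convex losses $\Lambda^t(\cdot,\tau)$ that are within $1/t$ of $\Lambda(\cdot,\tau)$ on $\mathcal Z_t$. Let $\mu_t(p)$ be the minimizer of $\Lambda_p^t$ on $\mathcal Z_t$. Uniqueness and compactness make it continuous in $p$.

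(a) Pass to a subsequence on which $p_t\to p$ and $q_t\to q$, and put $z_t=\mu_t(p_t)$. For every interior point $z$ and all large $t$,

$$\Lambda_{p_t}(z_t)\le\Lambda_{p_t}(z)+2/t .$$

Since $\Lambda\ge0$ and $p_t\ge\nu/2$, all the sequences $\Lambda(z_t,\tau)$ are bounded. Hence $\limsup_t\Lambda_p(z_t)\le\Lambda_p(z)$, and so $\Delta_p(z_t)\to0$. Likewise, $\Delta_q(z_t)\to0$. But $P_q=-P_p$, so (3) gives

$$\operatorname{reg}_p(\sigma)+\operatorname{reg}_q(\sigma)=h(P_p)\ge\theta$$

for every $\sigma$. Calibration implies $2\varepsilon\ge\theta$.

(b) Condition (5) says that the vector $(\Lambda(z,\tau))_\tau$ lies in the linear space of affine functions of $X_\tau$. This property is preserved by the regularization and by differentiation in $z$. Thus $\nabla\Lambda_p^t-\nabla\Lambda_\nu^t$, evaluated at $\mu_t(\nu)$, is a linear function of $P_p$ with at most $d$ components. Let $\mathcal N_t$ be its kernel. If $P_p\in\mathcal N_t$, then $\mu_t(\nu)$ satisfies the first-order optimality condition for $\Lambda_p^t$ on $\mathcal Z_t$. $\square$

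### B. Arbitrary Convex Losses

We use the Borsuk–Ulam theorem, as is customary for nonlinear widths [5]. We also use Kashin's theorem [12]: every $\mathbb R^s$ has a subspace of dimension $\lfloor s/2\rfloor$ on which $\|a\|_1\ge c\sqrt s\,\|a\|$.

**Theorem 9:** Let $1\le k\le n$. If an $\varepsilon$-calibrated convex surrogate has dimension $d<\lfloor nk/2\rfloor$, then $\varepsilon\ge c/k$. Consequently, the lower bound in (1) holds.

*Proof:* Take a Kashin subspace of $\mathbb R^{n\times k}$. Its members satisfy

$$\sum_i\|A_i\|\ge k^{-1/2}\sum_{i,j}|A_{ij}|\ge c\sqrt n\,\|A\|_F .$$

Apply Lemma 2(b) to the matrix obtained by normalizing the nonzero rows of $A$. Together with (4), this gives

$$h(A^\sharp)\ge\frac{\alpha_k}3\sum_i\|A_i\|\ge c\sqrt{\alpha_kn}\,\|A^\sharp\|_F\ge\rho\,\|A^\sharp\|_F,\qquad\rho=\frac c{\sqrt k}.$$

So there is a space of skew-symmetric matrices, of dimension greater than $d$, on whose unit sphere $h\ge\rho$.

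For $V$ on this sphere, let $\pi_V(\tau)$ be proportional to $\exp(\lambda\langle V,X_\tau\rangle)$, where $\lambda=2\ln(m!)/\rho$. This distribution is continuous in $V$, and reversal shows that $P_{\pi_{-V}}=-P_{\pi_V}$. Its entropy is at most $\ln(m!)$, so

$$\langle V,P_{\pi_V}\rangle\ge h(V)-\ln(m!)/\lambda\ge\rho/2 .$$

Every $P\in\mathcal P$ satisfies $h(P)\ge\langle P,P\rangle$. Hence $h(P_{\pi_V})\ge\rho^2/4$.

Put $p_V=(\pi_V+\nu)/2$. By the Borsuk–Ulam theorem, for every $t$ there is a $V$ with $\mu_t(p_V)=\mu_t(p_{-V})$. Lemma 8(a) gives $\varepsilon\ge\rho^2/16$, which is the first claim.

For (1), choose $k=\lfloor\min\{n,c/(2\varepsilon)\}\rfloor$, with $c$ the constant of that claim. $\square$

### C. Pairwise Losses

For a pairwise loss, Lemma 8(b) shows that an entire linear section of $\mathcal P$ leads to one output. We will find a point of this section at which $h$ is of order $k^{-1/2}$ or more.

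The next lemma follows the Gaussian approach to partial coloring [8]. It uses the Gaussian correlation inequality [21]: the standard Gaussian measure of an intersection of closed, origin-symmetric convex sets is at least the product of their measures.

**Lemma 10:** Let $A_1,\dots,A_n$ be linear maps from $\mathbb R^n$ to Euclidean spaces, and let $J$ be a set of at least $n/2$ coordinates. There is an $x\in[-4,4]^n$ with

$$\sum_{i\in J}x_i^2\ge n/8,\qquad\|A_ix\|\le4\|A_i\|_F\quad(i=1,\dots,n).$$

*Proof:* Let $x$ be standard normal. By Markov's inequality, each of the $2n$ conditions $|x_i|\le4$ and $\|A_ix\|\le4\|A_i\|_F$ has probability at least $15/16$. They hold together with probability at least $(15/16)^{2n}>e^{-0.13n}$. The chi-square Chernoff bound gives

$$\Pr\Big(\sum_{i\in J}x_i^2\le|J|/4\Big)\le\big(e^{3/4}/4\big)^{|J|/2}<e^{-0.15n}.$$

Hence some $x$ meets all the requirements. $\square$

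**Lemma 11:** There is an absolute constant $c_0>0$ with the following property. If $1\le k\le c_0n$ and $\mathcal W\subseteq\mathbb R^{n\times n}$ is a subspace of dimension at most $nk$, then there is a matrix $B\perp\mathcal W$ with $B^\sharp\in\mathcal P$ and $h(B^\sharp)\ge c/\sqrt k$.

*Proof:* Assume $c_0\le1/4$. The constraints may be concentrated on a few rows, so we first reweight the rows, in the spirit of Lewis's change of density [15].

For $a\in[\sqrt{4k/n},1]^n$, let $\Pi_a$ be the orthogonal projection of $\mathbb R^{n\times n}$ onto $\operatorname{diag}(a)\mathcal W$. Let $\ell_i(a)$ be the sum of the $n$ diagonal entries of $\Pi_a$ that belong to row $i$. These functions are continuous, with $0\le\ell_i\le n$ and $\sum_i\ell_i\le nk$. Brouwer's fixed point theorem gives an $a$ with

$$a_i^2=\frac{4k}{\max\{4k,\ell_i(a)\}}\qquad(i=1,\dots,n).$$

The set $J=\{i:a_i=1\}$ has at least $3n/4$ elements. Let $L_i(Y)$ be the $i$-th row of $\operatorname{diag}(a)\Pi_a(Y)$. As a linear map, it satisfies $\|L_i\|_F^2=a_i^2\ell_i(a)\le4k$.

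We apply Lemma 10 twice. First take the maps

$$y\mapsto\big(L_i(e_1y^\top),\dots,L_i(e_ny^\top)\big),$$

whose Frobenius norms are $\|L_i\|_F$. We obtain $y\in[-4,4]^n$ with $\|y\|^2\ge n/8$ such that each map $x\mapsto L_i(xy^\top)$ has Frobenius norm at most $8\sqrt k$. Applying the lemma to these latter maps gives $x\in[-4,4]^n$ with

$$\sum_{i\in J}x_i^2\ge n/8,\qquad\|L_i(xy^\top)\|\le32\sqrt k\quad(i=1,\dots,n).$$

Now put

$$B_0=\operatorname{diag}(a)\,xy^\top-\operatorname{diag}(a)\,\Pi_a(xy^\top).$$

For $W\in\mathcal W$, we have $\langle B_0,W\rangle=\langle xy^\top-\Pi_a(xy^\top),\operatorname{diag}(a)W\rangle=0$. Applying Lemma 2(a) to the first term of $B_0$ and Lemma 2(b) to the second gives

$$B_0^\sharp\in(32+96\sqrt k)\mathcal P\subseteq128\sqrt k\,\mathcal P .$$

Moreover, if $c_0$ is small enough,

$$\langle B_0,xy^\top\rangle\ge\|y\|^2\sum_ia_ix_i^2-32\sqrt k\,\|y\|\sum_i|x_i|\ge\frac{n^2}{64}-512\,n^{3/2}\sqrt k\ge\frac{n^2}{128}.$$

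Let $B=B_0/(128\sqrt k)$. Since $(xy^\top)^\sharp/32\in\mathcal P$, equation (4) gives

$$h(B^\sharp)\ge\frac{\alpha_n}{32}\langle B,xy^\top\rangle\ge\frac c{\sqrt k}.\qquad\square$$

**Theorem 12:** Let $1\le k\le c_0n$. If an $\varepsilon$-calibrated pairwise convex surrogate has dimension $d\le nk$, then $\varepsilon\ge c/\sqrt k$. Consequently, (2) holds.

*Proof:* For each $t$, the space $\{B\in\mathbb R^{n\times n}:B^\sharp\in\mathcal N_t\}$ has codimension at most $nk$. By Lemma 11, there is a $P\in\mathcal N_t\cap\mathcal P$ with $h(P)\ge c/\sqrt k$. Choose distributions with preference matrices $P$ and $-P$, and average each with $\nu$. By Lemma 8(b), both averages are mapped to $\mu_t(\nu)$. Lemma 8(a) proves the first claim.

Choosing $k=\lfloor\min\{c_0n,c^2/(2\varepsilon^2)\}\rfloor$, with $c$ the constant of that claim, gives the lower bound in (2). The upper bound is Proposition 3. $\square$

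### D. Connections with Sketching

The construction in Section IV-A is a matrix analogue of the Count-Min sketch [4]. Each block provides an upper bound on a nonnegative object, and combining the bounds leaves few directions in which the object can be large. Measuring in those directions afterwards approximates any positive semidefinite $m\times m$ matrix of trace one to within $O(1/k)$ in operator norm. This takes two rounds of $O(mk)$ linear measurements. Bhattacharjee et al. [1] ask whether a comparable deterministic bound is possible for bounded positive semidefinite matrices when only entries may be read. Our measurements are more general, so we do not settle that question.

It is known that adaptive measurements can help on convex sets that are not symmetric [16]. The polytope $\mathcal P$ is symmetric, while the cone containing the matrices $S_\tau$ is not. Letting one estimate determine the target of another is also familiar from conditional elicitation [7]. Lemma 6 combines the two rounds into a single convex loss.

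## VI. RANKINGS WITH TIES

The application to fuzzy labels proposed in [10] requires indifference between labels. We therefore allow observed and predicted rankings to assign the same position to several labels. The definition of $X_\tau$ is unchanged. In the distance, a pair that is tied in exactly one of the two rankings counts as half a disagreement.

**Corollary 13:** The bounds (1) also hold for rankings with ties.

*Proof:* Put $E_\tau(i,j)=\mathbf 1[\tau(i)=\tau(j)]/\sqrt{m(m-1)}$. For $a,b\in\{-1,0,1\}$, we have $|a-b|=1-ab-(1-a^2)(1-b^2)$. Hence

$$D(\sigma,\tau)=\text{const}-\tfrac12\langle X_\sigma,X_\tau\rangle-\tfrac12\langle E_\sigma,E_\tau\rangle .$$

The matrix $X_\tau$ is the difference between the matrix of a total order refining $\tau$ and a block-diagonal matrix with one block per group of tied labels. By the proof of Lemma 1, a block of size $b$ has $j$-th singular value at most $2b/(mj)$. Each of the two matrices thus has at most $2/t$ singular values above $t$. Weyl's inequality gives $s_j(X_\tau)\le8/j$. Also $\|X_\tau\|_F\le1$. Section IV therefore applies with different constants, and estimates all the values $\mathbb E_p\langle X_\sigma,X_\tau\rangle$.

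The matrix $E_\tau$ is positive semidefinite, with trace at most 2 and Frobenius norm at most 2. Use a second copy of (7), with $E_\tau/2$ in place of both $S_\tau$ and $X_\tau$, and reconstruct by $Y+Y^\top-TY$. By Lemma 5, the residual has operator norm $O(1/k)$. Its inner product with every $E_\sigma$ is then $O(1/k)$. Adding the two losses, in separate variables, and minimizing the estimated risk proves the upper bound.

For the lower bound, consider only distributions on total orders. Then $\langle E_\sigma,E_\tau\rangle$ is constant. Furthermore, $X_\sigma\in\mathcal P$, since $X_\sigma$ is the average over all ways of breaking the ties of $\sigma$. Thus (3) and the proof of Theorem 9 remain valid. $\square$

## VII. CONCLUSION

Pairwise probabilities determine the optimal ranking for Kendall's distance, but a loss built from pairs is not the most economical way to approach it. Such losses need on the order of $m/\varepsilon^2$ outputs, up to the trivial limit of $m^2$. A convex loss on whole rankings needs only about $m/\varepsilon$, and no convex loss can do substantially better.

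These results concern the number of outputs. They make no claim about sample complexity, and the constants in our construction are too large for direct practical use. Two questions remain open: whether the factor $\log^2(1/\varepsilon)$ in (1) is necessary, and whether a single round of regression on fixed targets can match the two rounds used here.
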